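# Dynamic Pareto Regret When the Objectives Change at Independent Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case dynamic regret in multi-objective online convex optimization does not improve with the number $m$ of objectives, because the objectives may be identical. That example makes all objectives change at once. We study Lipschitz convex objectives on a ball that an adversary may replace at independent random times, each with a known probability $p\le 1/2$ per round. A single objective then costs $\Omega(p)$ regret per round. On an interval, with one exact subgradient per objective per round and fixed $m\ge3$, we show that the minimax regret per round is $\Theta_m(p^{2-2^{2-m}})$. The lower bound holds in every dimension. With full information in dimension $d$ and $m\ge2$, the rate is $\Theta_m(p^{h})$, where $h=\lceil m/(d+1)\rceil$. Up to a universal factor, this rate also lies between two fixed powers of $p^h/m$.

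## Introduction

The paper *Multi-Objective Online Learning* [1] measures dynamic regret by the cumulative Pareto suboptimality gap (PSG). It gives the bound $O(V_T^{1/3}T^{2/3})$ for its algorithm DR-OMMD, where $V_T$ bounds the temporal variability of each objective. Appendix E.1 of [1] uses identical objectives to argue that no gradient-based algorithm benefits from a larger $m$ in the worst case. The same appendix observes that Pareto sets tend to grow with $m$, and Appendix E.2 asks for finer comparisons with linearization.

We determine how far the bound can be improved once the objectives no longer change in lockstep. Only the *times* of the changes are random. The new losses are adversarial, and they may coincide or conflict. The results are as follows.

| Setting | Regret per round |
|---|---|
| One objective, or simultaneous changes | $\Omega(p)$ |
| Euclidean DR-OMMD with a constant step size, $d=1$ | $\Omega(p/\log 2m)$ |
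| Minimax, gradient feedback, $d=1$, $m\ge3$ | $\Theta_m(p^{2-2^{2-m}})$ |
| Minimax, full information, any $d$, $m\ge2$ | $\Theta_m(p^{\lceil m/(d+1)\rceil})$ |

On an interval, the exponents under gradient feedback are $3/2,\,7/4,\,15/8,\dots$. Every additional objective improves the exponent, but it never reaches $2$. For example, three objectives can each be replaced about $T^{1/3}$ times while the expected total regret stays bounded.

Section A discusses earlier work and Section B defines the setting. Section C presents two algorithms and Section D states the results. Sections E, F and G contain the proofs.

## A Related Work

Our results draw on three areas: regret minimization, deep points, and sequential search.

### A.1 Dynamic and Multi-Objective Regret

The variability budget comes from Besbes, Gur and Zeevi [2], and [1] takes PSG from the bandit literature [3]. Shafiei and Marecek [4] give tradeoff regret bounds for time-varying objectives. Guan and Xu [5] show that Pareto regret in stochastic bandits is governed by the easiest objective.

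Our results differ in two respects. First, no objective is easy here, since each can force regret $\Omega(p)$ per round on its own. Second, the number of objectives enters the exponent of the rate.

### A.2 Deep Points

Greenberg [6] proved an analogue of Rado's centerpoint theorem [7] for $m$ voters with convex preferences in dimension $d$: some alternative cannot be beaten by any coalition of more than $md/(d+1)$ voters. Our full-information upper bound for fixed $m$ is essentially a consequence of this theorem.

Hayakawa, Lyons and Oberhauser [8] relate depth to membership in random convex hulls. At a centerpoint, their bound requires order $d^2$ samples. Recent work obtains positive weights from near-linear numbers of samples, using Lewis densities [9] or Forster decompositions [10]. Lemma G.2 is a statement of the same kind, and we do not claim its underlying idea. We prove it because we need the dependence on $p$ as $p\to0$.

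### A.3 Sequential Search

Searches in which overshooting is costly appear in posted pricing [11]. Tracking order statistics of changing data is studied in [12]. Square-root recursions like ours govern batched bandits [13]. Reading the data twice to obtain a consistent view is the double-collect idea used for atomic snapshots [14]. We know of no earlier minimax result for the setting below.

## B The Independent-Switching Setting

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $0<p\le1/2$ be known to the learner. All losses are convex and $1$-Lipschitz on $\mathbb R^d$. Each loss comes with a fixed choice of subgradient at every point.

The adversary chooses $F_1=(f_1^1,\dots,f_1^m)$ freely. In round $t$ the learner chooses $x_t\in\mathcal X$. For $t\ge2$, a set $S_t\subseteq[m]$ is then drawn, containing each index with probability $p$, independently of all other indices and of everything so far. The adversary chooses $f_t^i$ for $i\in S_t$ and may keep the old loss. For $i\notin S_t$ we have $f_t^i=f_{t-1}^i$. A pair $(t,i)$ with $i\in S_t$ is called a **switch**.

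The regret is that of [1, Proposition 3.1]:
$$
R_{\rm MOD}(T)=\sum_{t=1}^T\Delta_t(x_t),\qquad \Delta_t(x)=\max_{y\in\mathcal X}\min_{i\in[m]}\big(f_t^i(x)-f_t^i(y)\big).
$$
Restricting $y$ to the Pareto set, as in [1], gives the same value. The function $\Delta_t$ is $1$-Lipschitz and takes values in $[0,2]$.

Under **gradient feedback**, the learner observes the value and subgradient of each $f_t^i$ at $x_t$. It does not observe $S_t$. Under **full information**, it observes $F_t$. The corresponding minimax rates $\rho_{\rm grad}$ and $\rho_{\rm full}$ are
$$
\limsup_{T\to\infty}\frac1T\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb E R_{\rm MOD}(T).
$$
Our upper bounds use deterministic learners and allow adaptive adversaries. Our minimax lower bounds allow randomized learners and use adversaries that ignore the learner's actions. Constants in $O_m$ and $\Theta_m$ depend only on $m$.

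***Remark.*** Subtracting $f_t^i(0)$ does not affect regret, and it leaves each objective with expected variability at most $2pT$. At this budget the rate of [1] is $p^{1/3}$ per round. The relevant single-objective benchmark, however, is $p$. If one objective on $[-1,1]$ becomes $\pm x$ with a fresh random sign at each switch, every learner pays $p$ per round in expectation. The same holds for $m$ objectives that switch together. Any rate of smaller order is therefore due to having several objectives.

## C The Algorithms

### C.1 Anchored Search for Gradient Feedback

Let $d=1$ and $m\ge3$. Define
$$
\delta_j=p^{1-2^{-j}},\qquad\text{so that}\qquad \delta_0=1,\quad \delta_j^2=p\,\delta_{j-1}. \tag{1}
$$
A point between the minimizers of two objectives has zero gap. The learner can therefore explore for free until it overshoots the outermost minimizer. Small strides make the overshoot cheap, but they leave time for further switches. The algorithm starts slowly and accelerates whenever it detects another change.

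**Cells.** Put $N=\lceil p^{-2}\rceil$ and $y_c=-1+2c/N$. Cell $c\in[N]$ is $[y_{c-1},y_c]$. The *location* of a loss is the least $c<N$ at which its subgradient at $y_c$ is positive, or $N$ if there is none. This cell contains a minimizer of the loss on $\mathcal X$.

The *answer* at $y_c$ is the bit indicating a positive subgradient, set to $0$ at $y_0$ and to $1$ at $y_N$. For a loss with location $a$ it equals $\mathbf 1\{a\le c\}$. Thus the answers at the two endpoints of a cell $c$ tell us whether $a<c$, $a=c$ or $a>c$.

For a configuration $a=(a^1,\dots,a^m)$ of locations, write $a_{(1)}\le\dots\le a_{(m)}$ for the order statistics. The *depth* of $c$ is
$$
\min\big(\#\{i:a^i\le c\},\ \#\{i:a^i\ge c\}\big).
$$
The answers at a cell determine its depth and its comparison with every $a_{(r)}$.

**Steps.** A step takes a list of $4m$ cells, padded by repetition if necessary, and plays all their endpoints in three identical passes. It lasts $24m$ rounds. For each objective, record the answers of the second pass if the first two passes agree, and those of the third pass otherwise. If the result fits no location, record the answers of location $1$. All decisions use the recorded answers.

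**Searches.** A search for $a_{(r)}$ starts with a *marker* at a cell that has just been queried.

- While *walking*, it queries the marker and the cell one stride further toward $a_{(r)}$, truncated to $[N]$. If $a_{(r)}$ lies strictly beyond the new cell, that cell becomes the marker. Otherwise the two cells form a *bracket*.
- Once it has a bracket, it queries both ends and a middle cell, and keeps a half containing $a_{(r)}$.
- Whenever the starting cell or one of its queried cells equals $a_{(r)}$, the search is *finished*. Its bracket becomes that single cell, which it continues to query.

A **phase** with counter $k\in[m-1]$ runs the searches $r=2,\dots,m-1$ in parallel from a common cell, with stride $\lceil N\delta_{m-1-k}\rceil$.

**Algorithm 1** Anchored Search

Start with no *anchors*. Query any cell for one step, set $k=m-1$, and start a phase from that cell. Then repeat:

1. Perform a step on the anchors and the cells requested by the searches.
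2. Let $e$ be the number of objectives whose recorded answer changed at a cell queried in both this step and the previous one.
3. Delete all anchors of depth less than $2$.
4. If $e>0$, abandon any current phase and set $k\leftarrow\min(k+e,m-1)$. Start a new phase from a deepest cell just queried.
5. If $e=0$ and $k>0$, advance the searches. If all are finished, the phase *succeeds*: their cells replace the anchors, the searches stop, and $k\leftarrow0$.

### C.2 Min-Expected-Distance for Full Information

Let $R\subseteq[m]$ contain each index independently with probability $1-p$. For $v,g_1,\dots,g_m$ in the unit ball, define
$$
\Psi(v;g)=\mathbb E\,\operatorname{dist}\big(v,\operatorname{conv}\{g_i:i\in R\}\big),
$$
where the distance to the empty set is taken to be $1$. In place of the min-norm gradient, we use the vector closest in expectation to the hull of the surviving gradients.

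**Algorithm 2** Min-Expected-Distance

Choose $x_1$ arbitrarily. For $t\ge2$, play a point $x_t$ for which there are $g$ and $v$ with
$$
g_i\in\partial f_{t-1}^i(x_t),\qquad v\in\arg\min_{\|v'\|\le1}\Psi(v';g),\qquad x_t\in\arg\min_{y\in\mathcal X}\langle v,y\rangle. \tag{2}
$$
Lemma G.1 shows that such a point exists. We do not claim that it can be computed efficiently.

## D Theoretical Analysis

### D.1 The Tight Exponent Under Gradient Feedback

**Theorem D.1.** *Let $m\ge3$ and $0<p\le1/2$.*

*(a) In every dimension, even if $S_t$ is revealed after round $t$,*
$$
\rho_{\rm grad}\ge\frac{p^{2-2^{2-m}}}{48m^2}.
$$

*(b) For $d=1$ and every $T$, Algorithm 1 satisfies*
$$
\mathbb E R_{\rm MOD}(T)=O_m\big(1+Tp^{2-2^{2-m}}\big).
$$

### D.2 The Tight Exponent Under Full Information

**Theorem D.2.** *Let $m\ge2$, $d\ge1$, $0<p\le1/2$ and $h=\lceil m/(d+1)\rceil$.*

*(a) We have $\rho_{\rm full}\ge p^h/\big(2\min(m,d+1)^3\big)$.*

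*(b) For every $T$, Algorithm 2 satisfies*
$$
\mathbb E R_{\rm MOD}(T)\le 2+T\min\Big\{4(m+1)^{\min(d,h)}p^h,\ \ 16m\,p^{h/48},\ \ \frac4{\sqrt m}\Big\}.
$$

**Corollary D.3.** *Under the same assumptions, $\rho_{\rm full}=\Theta_m(p^h)$ and*
$$
(p^h/m)^3\le\rho_{\rm full}\le6\,(p^h/m)^{1/192}.
$$
*For fixed $d$ and $p$, we have $\rho_{\rm full}^{1/m}\to p^{1/(d+1)}$ as $m\to\infty$.*

*Proof.* For the displayed upper bound, take the geometric mean of the last two terms in (b) with weights $1/4$ and $3/4$. The other claims follow from (a) and the first term in (b). ■

***Remark.*** For fixed $d$ and $p$, full-information regret decays exponentially in $m$. By Theorem D.1(a), gradient feedback permits at most polynomial decay. We leave open the exact gradient-feedback exponent for $d\ge2$.

### D.3 Comparison with Linearization and DR-OMMD

**Proposition D.4.** *Let $d=1$, $m\ge2$ and $0<p\le1/2$. For each learner below, some adversary forces the stated long-run expected regret per round.*

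*(a) Playing a minimizer of $\lambda^\top F_{t-1}$, for any fixed weights $\lambda$ in the simplex, costs at least $p/(2m)$.*

*(b) The update $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta\nabla F_t(x_t)\lambda_t)$, with any constant $\eta>0$ and any rule for choosing $\lambda_t$ in the simplex, costs at least $1/(8\lceil\ln(2m)/p\rceil)$.*

Part (b) covers the constant-step Euclidean versions of linearization, min-norm and DR-OMMD, for every regularization strength. For fixed $m\ge3$, all of them are worse than Algorithm 1 by a power of $1/p$.

## E Omitted Proofs of the Lower Bounds

**Lemma E.1.** *Suppose stopping times divide rounds $2,3,\dots$ into cycles. Suppose that, given the past, each new cycle has expected regret at least $\gamma$, and the expected remaining length of a cycle is always at most $\mu$. Then $\mathbb ER_{\rm MOD}(T)\ge\gamma(T-1)/\mu-2\mu$.*

*Proof.* Let $Z$ count the cycles that start by round $T$. Whether a cycle is counted is known before it starts. Hence $T-1\le\mu\,\mathbb EZ$, and the counted cycles have expected regret at least $\gamma\,\mathbb EZ$. Their rounds after $T$ contribute at most $2\mu$. ■

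### E.1 Proof of Theorem D.1(a)

*Proof.* All losses depend only on the first coordinate, which we denote by $x$.

**The adversary.** A cycle starts with every objective equal to $|x|$. Draw a fresh $\theta$ uniformly from $[1/2,1]$. To *convert* an objective is to replace it by
$$
\phi_\theta(x)=|x-\theta|-\theta,
$$
which equals $-x$ for $x\le\theta$.

The adversary converts objectives in the order $1,\dots,m$, at most one per round, each time waiting for the next objective to switch. There is one exception. If only objective $1$ has been converted and it switches again, it is restored to $|x|$, nothing else changes, and the cycle ends. We call this an *abort*. After the $m$-th conversion, each objective is restored at its next switch, and the cycle ends when all are restored. We may take $\mu=2m/p$.

**A reference run.** Let $t_0$ be the round of the first conversion, and let $\tau$ be the round of the abort or of the $m$-th conversion. Run the learner with the same earlier history, random seed and switches, but with $-x$ in place of $\phi_\theta$. Call its actions $\hat x_t$. They do not depend on $\theta$. Put
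$$
M_{t_0-1}=\tfrac12,\quad M_t=\max(M_{t-1},\hat x_t),\quad w_t=M_t-M_{t-1},\quad r_t=1-M_t.
$$
If $\theta>M_{t-1}$, the two runs receive the same feedback before round $t$, so the real action is $\hat x_t$. Averaging over $\theta$, whose density is $2$, gives three bounds for rounds $t_0\le t\le\tau$.

(i) Every round costs at least $w_t^2$. Indeed, if $M_{t-1}<\theta\le M_t$, then moving to $\theta$ improves every objective by $M_t-\theta$.

(ii) The round of the $m$-th conversion costs at least $w_t^2+r_t^2$. The extra term comes from $\theta>M_t$, where the gap is at least $\theta-M_t$.

(iii) An abort with $w_t>0$ costs at least $w_t^2+r_{t-1}$. For every $\theta>M_{t-1}$, its gap is $M_t\ge(M_t-\theta)_++1/2$.

**A potential.** Define
$$
\kappa_j=\frac{\delta_j}{j+1}\quad(0\le j\le m-2),\qquad \kappa_{m-1}=\frac{\kappa_{m-2}}3.
$$
If $j$ objectives remain unconverted after round $t$, let the potential be $\kappa_jr_t^2$. After an abort it is zero. Charge each round $w_t^2$, plus $r_{t-1}$ in case (iii). Since $\kappa_0=1$, the total charge plus the final potential is at most the regret averaged over $\theta$.

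We claim that for $t>t_0$, the expected charge plus new potential is at least the old potential. Write $r=r_{t-1}$ and $w=w_t$. Both are determined before $S_t$ is drawn.

Suppose first that $1\le j\le m-2$, and put $\bar\kappa=\kappa_j+p(\kappa_{j-1}-\kappa_j)$. The expectation is
$$
w^2+\bar\kappa(r-w)^2\ge\frac{\bar\kappa}{1+\bar\kappa}\,r^2.
$$
This is at least $\kappa_jr^2$ provided $p(\kappa_{j-1}-\kappa_j)(1-\kappa_j)\ge\kappa_j^2$. By (1), the left side of this condition is at least
$$
p\cdot\frac{\delta_{j-1}}{j(j+1)}\cdot\frac j{j+1}=\kappa_j^2.
$$

Now suppose $j=m-1$. An abort has probability $p$ and a conversion has probability $p(1-p)$. The expectation is therefore
$$
w^2+pr\,\mathbf 1\{w>0\}+(1-p)(1+2p)\,\kappa_{m-1}(r-w)^2.
$$
Since $(1-p)(1+2p)\ge1$, the claim holds when $w=0$. When $w>0$, we use $\kappa_{m-1}\le\delta_1=\sqrt p$ to get
$$
w^2+pr\ge2w\sqrt{pr}\ge2\kappa_{m-1}wr\ge\kappa_{m-1}\big(r^2-(r-w)^2\big).
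$$
This proves the claim.

The potential is bounded and $\tau$ is finite almost surely. Including round $t_0$, the expected regret of a cycle is thus at least
$$
\min_w\big\{w^2+\kappa_{m-1}(\tfrac12-w)^2\big\}\ge\frac{\kappa_{m-1}}8\ge\frac{\delta_{m-2}}{24m}.
$$
Lemma E.1 gives $\rho_{\rm grad}\ge p\delta_{m-2}/(48m^2)$. Revealing $S_t$ after round $t$ changes nothing, because both runs use the same switches. ■

### E.2 Proof of Theorem D.2(a)

*Proof.* Put $K=\min(m,d+1)$ and $s=1/(K-1)$. Let $e_1,\dots,e_K$ be the unit vertices of a centered regular simplex in a subspace $L$ of dimension $K-1$. Their pairwise inner products are $-s$, and the simplex has inradius $s$. Partition $[m]$ into nonempty groups $A_1,\dots,A_K$ of size at most $h$. Choose sets $B_j\supseteq A_j$ of size exactly $h$.

A cycle starts with loss $\langle e_j,x\rangle$ for every objective in $A_j$. In each round the adversary draws $J\in[K]$ uniformly. The first time that $B_J\subseteq S_t$, it *attacks* by giving the objectives in $A_J$ the loss of another group. It then restores each of them at its next switch, and the cycle ends when all are restored. We may take $\mu=2p^{-h}$, since $p^{-h}+h/p\le2p^{-h}$.

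Let $\bar x$ be the projection onto $L$ of the action in the attack round. By the inradius property, some $j$ satisfies $\langle\bar x,e_j\rangle\le-s\|\bar x\|$. The point $y=\bar x+se_j$ is feasible, because
$$
\|y\|^2\le\|\bar x\|^2-2s^2\|\bar x\|+s^2\le1.
$$
The last inequality follows from convexity in $\|\bar x\|\in[0,1]$. If $J=j$, then $y$ improves every objective by $s^2$.

All sets $B_j$ have the same size, so at the attack $J$ is uniform and independent of the action. Thus $\gamma=K^{-3}$ is valid in Lemma E.1. ■

### E.3 Proof of Proposition D.4

*Proof.* (a) Choose $i$ with $\lambda_i\ge1/m$. Let objective $i$ alternate between $x$ and $-x$ at its switches, and keep all others equal to $-x/(2m)$. After observing the loss $x$, the learner plays $-1$. When that loss becomes $-x$, the gap is $1/m$. Apply Lemma E.1 with $\mu=2/p$.

(b) Put $n=\lceil\ln(2m)/p\rceil$. If $\eta>1/(4n)$, keep all losses equal to $|x|$, with subgradient $1$ at zero. Then
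$$
|x_t|+|x_{t+1}|\ge\min(\eta,1)\ge1/(4n).
$$

If $\eta\le1/(4n)$, use blocks of $2n$ rounds. For each block draw a random sign $\sigma$, and install $\sigma x$ at every switch. With probability at least $1/4$, the block's first action has $\sigma x\ge0$ and every objective switches within its first $n$ rounds. The learner moves at most $1/2$ during the block, so each of the last $n$ rounds then costs at least $1/2$. The average regret is at least $1/16\ge1/(8n)$. ■

## F Omitted Proofs of the Regret Bound for Anchored Search

Since gaps are nonnegative, we may extend the horizon to the end of a step. Let $b_s$ be the true configuration in the last round of step $s$, and let $b_0$ be the initial configuration. Let $a_s$ be a configuration that produces the recorded answers of step $s$. We can choose it so that
$$
a_s^i\in\{b_{s-1}^i,b_s^i\}\quad\text{whenever objective $i$ switches at most once in step $s$.} \tag{3}
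$$
Indeed, if the first two passes agree, one of them contains no switch of $i$. If they disagree, the third contains none.

Markers and bracket ends are queried again in the next step, and any changed answer ends the phase. Hence every bracket kept after step $s$ contains the corresponding order statistic of $a_s$. Each bisection multiplies its width by at most $2/3$.

A phase with counter $k$ therefore lasts $O(1/\delta_{m-1-k}+\log N)$ steps. For $k\le m-2$ this is $O(1/\delta_{m-1-k})$, because $\delta_{m-1-k}\le\sqrt p$.

### F.1 The Depth of the Markers

**Lemma F.1.** *In a phase with counter $k$, every marker kept after step $s$ has depth at least $\min(2,m-1-k)$ under $a_s$.*

*Proof.* We may assume $k\le m-2$, so some earlier phase has succeeded. Label the objectives by their order at the most recent success. The anchor $z_r$ was then the recorded location of objective $r$. Call an objective *quiet* if it has not contributed to $e$ since that success.

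Suppose the present phase starts after step $s_0$. Before that step the counter was at most $m-3$, so at least three objectives were quiet. Choose three of them, including $\min(3,m-k)$ that remain quiet after step $s_0$. Let $r$ be their middle label, so $2\le r\le m-1$.

At the success, the three locations were respectively at most, equal to, and at least $z_r$. These recorded comparisons persist while the objectives are quiet and $z_r$ is queried. They give $z_r$ depth at least $2$, so by induction it is not deleted before step $s_0$.

In step $s_0$, its depth is at least $2$ if all three objectives remain quiet, and at least $1$ if any two do. The phase starts from a deepest queried cell, which proves the claim for the first marker.

Each later marker lies between the previous marker, whose answers are unchanged, and an order statistic of depth at least $2$. The cells of depth at least $j$ form an interval, so the claim persists. ■

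### F.2 The Cost of a Phase

Call a step $s\ge2$ *exceptional* in either of the following cases.

(E1) Steps $s-1$ and $s$ together contain at least two switches.

(E2) Step $s$ belongs to a phase with counter $m-2$, and either $a_{s-1}\ne b_{s-1}$ or step $s$ contains a switch.

**Lemma F.2.** *Apart from $2/N$ per round, the non-exceptional steps of a phase with counter $k$ cost $O_m(\delta_{m-1-k})$ in total. Non-exceptional steps with counter $0$ have no further cost.*

*Proof.* Consider a round with true configuration $b$, and put $H=[b_{(1)},b_{(m)}]$. Every point between minimizers of two objectives has gap zero. Each cell in $H$ contains such a point. Since the gap is $1$-Lipschitz, playing in cell $c$ costs at most
$$
\frac2N\big(1+\operatorname{dist}(c,H)\big).
$$

Suppose the round lies in a non-exceptional step $s$. By (3), each of $a_{s-1}$ and $a_s$ differs from $b$ in at most one coordinate. Thus $H$ contains every cell of depth at least $2$ under either of them. If $k=m-2$, all three configurations coincide, and $H$ also contains the cells of depth $1$.

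It follows that the anchors lie in $H$, and that a query in a bracket is within the bracket's width of $H$. The widths in one search sum to at most three strides.

For $k\le m-2$, Lemma F.1 places the marker of a walk in $H$. The new cell is within one stride of $H$, and it lies in $H$ if it becomes the next marker. It fails to become the marker at most once per search. For $k=m-1$, the stride is $N$ and a walk lasts at most one step.

In all cases the distances sum to $O_m(1)$ strides, and a stride is at most $2N\delta_{m-1-k}$. ■

### F.3 Proof of Theorem D.1(b)

*Proof.* It remains to count phases and exceptional steps.

**Assigning changes to switches.** Call $(s,i)$ a *change* if objective $i$ contributes to $e$ in step $s$. Then $a_s^i\ne a_{s-1}^i$. If $a_{s-1}^i\ne b_{s-1}^i$, assign the change to the last switch of $i$ in step $s-1$. Otherwise $a_s^i\ne b_{s-1}^i$, and we assign it to the first switch of $i$ in step $s$. These switches exist by (3).

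The assignment is injective. A switch used twice would be the only switch of $i$ in its step $s$, and we would have $a_s^i\notin\{b_{s-1}^i,b_s^i\}$. This contradicts (3).

**Chains.** For $1\le k\le m-1$, a *$k$-chain* is a sequence of $k$ distinct switches whose $j$-th and $(j+1)$-th members are at most $C_m/\delta_{m-1-j}$ rounds apart for each $j<k$. Here $C_m$ is a sufficiently large constant. Let $Z_k$ count the $k$-chains. Independence gives
$$
\mathbb EZ_k=O_m\Big(Tp^k\prod_{j=1}^{k-1}\delta_{m-1-j}^{-1}\Big)=O_m\Big(\frac{Tp\,\delta_{m-2}}{\delta_{m-1-k}}\Big). \tag{4}
$$
The product telescopes because $p/\delta_j=\delta_j/\delta_{j-1}$.

**Counting phases.** A phase with counter $k\le m-2$ starts after exactly $k$ changes since the last success. The $j$-th and $(j+1)$-th changes either occur in the same step or are separated by one phase with counter $j$. Their switches therefore form a $k$-chain. Likewise, when the counter first reaches $m-1$ after a success, the first $m-1$ changes give an $(m-1)$-chain.

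Different phases give different chains. By Lemma F.2 and (4), the non-exceptional steps of all these phases contribute
$$
\sum_{k=1}^{m-1}O_m(\delta_{m-1-k})\,\mathbb EZ_k=O_m(Tp\,\delta_{m-2}).
$$

Any other phase is the initial phase or interrupts a phase with counter $m-1$. Apart from the first two phases, each therefore yields its own pair of distinct switches within $O_m(\log N)$ rounds. These phases contribute $O_m(1+Tp^2\log N)$.

**Counting exceptional steps.** Each exceptional step costs $O_m(1)$. The expected number of type (E1) is $O_m(Tp^2)$.

Consider a step $s$ of type (E2). If it contains a switch, select that switch. Otherwise choose $i$ with $a_{s-1}^i\ne b_{s-1}^i$, and select the last switch of $i$ in step $s-1$. The selected switch is not assigned to any change before step $s$. This is immediate in the first case, and follows from (3) as above in the second.

The selected switch thus extends the phase's $(m-2)$-chain to an $(m-1)$-chain. Each such chain arises from at most two steps. By (4), these steps contribute $O_m(Tp\,\delta_{m-2})$.

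Adding the first step and the discretization cost $2T/N$, we obtain
$$
\mathbb ER_{\rm MOD}(T)=O_m\big(1+Tp\,\delta_{m-2}+Tp^2\log(1/p)\big).
$$
For fixed $m$, the last term is absorbed by $Tp\,\delta_{m-2}=Tp^{2-2^{2-m}}$. ■

## G Omitted Proofs of the Regret Bound for Min-Expected-Distance

Write $\psi(g)=\min_{\|v\|\le1}\Psi(v;g)$. The function $\Psi$ is jointly continuous and convex in $v$. In particular, $\psi$ is continuous.

### G.1 Reduction to Point Sets

**Lemma G.1.** *System (2) has a solution, and any solution satisfies $\mathbb E[\Delta_t(x_t)\mid\text{past}]\le2\psi(g)$.*

*Proof.* On a product of unit balls, consider the correspondence
$$
(x,g,v)\mapsto\arg\min_{y\in\mathcal X}\langle v,y\rangle\times\prod_i\partial f_{t-1}^i(x)\times\arg\min_{\|v'\|\le1}\Psi(v';g).
$$
It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, which solves (2).

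Let $R=[m]\setminus S_t$. If $R$ is nonempty, let $\bar g$ be the point of $\operatorname{conv}\{g_i:i\in R\}$ nearest to $v$. The objectives in $R$ are unchanged, so for every $y\in\mathcal X$,
$$
\min_i\big(f_t^i(x_t)-f_t^i(y)\big)\le\langle\bar g,x_t-y\rangle\le\langle\bar g-v,x_t-y\rangle\le2\|\bar g-v\|.
$$
If $R$ is empty, the gap is at most $2$. Taking expectations proves the lemma. ■

### G.2 A Bound That Is Uniform in the Dimension

We use two published results.

**Forster's theorem [15].** Let $m\ge n$, and suppose any $n$ of $z_1,\dots,z_m\in\mathbb R^n$ are linearly independent. Then there are an invertible matrix $A$ and numbers $w_i>0$ such that $u_i=w_iAz_i$ satisfy $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2=n/m$.

**The matrix Bennett inequality [16, Theorem 6.1].** Let $Y_i$ be independent centered symmetric $n\times n$ matrices with $\lambda_{\max}(Y_i)\le B$ and $\|\sum_i\mathbb EY_i^2\|\le\sigma^2$. Then for $t>0$,
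$$
\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big]\le n\,(1+Bt/\sigma^2)^{-t/(2B)}. \tag{5}
$$
This form follows from the usual one because $(1+z)\ln(1+z)-z\ge\frac z2\ln(1+z)$ for $z\ge0$.

**Lemma G.2.** *If $m\ge d+1$, then $\psi(g)\le8m\,p^{h/48}$.*

*Proof.* Put $n=d+1$ and $\nu=n/m$. By continuity, we may assume that Forster's theorem applies to $z_i=(g_i,1)$. Set
$$
v=\frac{\sum_iw_ig_i}{\sum_iw_i},\qquad u=\sum_iu_i.
$$
If $u$ is a nonnegative combination of $\{u_i:i\in R\}$, then $v\in\operatorname{conv}\{g_i:i\in R\}$. To see this, apply $A^{-1}$ and divide by the last coordinate.

Write $R=R_1\cup R_2$, where $R_1$ and $R_2$ are independent samples with inclusion probability $q=1-\sqrt p$. For $l=1,2$, put
$$
Q_l=\sum_{i\in R_l}u_iu_i^\top,\qquad \xi_l=\sum_{i\in R_l}u_i-qu.
$$
When both matrices are invertible, each sample can cancel the error of the other:
$$
\sum_{i\in R_1}\big(1-u_i^\top Q_1^{-1}\xi_2\big)u_i+\sum_{i\in R_2}\big(1-u_i^\top Q_2^{-1}\xi_1\big)u_i=2qu.
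$$
It suffices that all these coefficients be nonnegative.

Let $\beta=(1+\frac1{2\sqrt p})^{-q/(4\nu)}$. Apply (5) to $qI-Q_1$ with $B=\nu$, $\sigma^2=q\sqrt p\,\nu$ and $t=q/2$. It gives $Q_1\succeq\frac q2I$ except with probability $n\beta$.

Fix such a sample $R_1$. Then $\|Q_1^{-1}u_i\|\le2\sqrt\nu/q$. The scalar $u_i^\top Q_1^{-1}\xi_2$ is a sum of independent centered terms, for which we may take $B=2\nu/q$ and $\sigma^2=4\sqrt p\,\nu/q$. By (5), it exceeds $1$ with probability at most $\beta$.

A union bound over the indices and both samples gives failure probability at most $2(n+m)\beta\le4m\beta$. Distances are at most $2$, so $\psi(g)\le8m\beta$.

Finally, put $\ell=\ln(1/\sqrt p)$. The weighted AM–GM inequality gives $1+\frac12e^\ell\ge\frac32e^{\ell/3}$, whose logarithm is at least $(1+\ell)/3$. Also $q=1-e^{-\ell}\ge\ell/(1+\ell)$. Hence
$$
\beta\le e^{-\ell/(12\nu)}=p^{m/(24n)}\le p^{h/48},
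$$
where we used $h\le2m/n$. ■

### G.3 Proof of Theorem D.2(b)

*Proof.* The first round costs at most $2$. By Lemma G.1, it suffices to bound $2\psi(g)$ by each of the three terms.

(i) By the centerpoint theorem [7], there is $v\in\operatorname{conv}\{g_i\}$ such that every set $H_y=\{i:\langle g_i-v,y\rangle\ge0\}$ has at least $h$ elements. If $v\notin\operatorname{conv}\{g_i:i\in R\}$, then $R$ misses some $H_y$.

Homogeneous halfspaces have VC dimension $d$, so Sauer's lemma leaves at most $(m+1)^d$ distinct sets $H_y$. Alternatively, we can take a union bound over the at most $(m+1)^h$ subsets of size $h$. Therefore
$$
\psi(g)\le2(m+1)^{\min(d,h)}p^h.
$$

(ii) For $m\ge d+1$, apply Lemma G.2. For $m<d+1$ we have $h=1$, and (i) gives $\psi(g)\le2(m+1)p\le8mp^{1/48}$.

(iii) Let $v$ be the mean of the $g_i$. Given $|R|=j\ge1$, the mean of the surviving vectors has expected squared distance at most $1/j$ from $v$. Including the empty case,
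$$
\psi(g)^2\le\mathbb E\frac2{|R|+1}\le\frac2{(m+1)(1-p)}\le\frac4m.
$$
This gives the third term. ■
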